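# Where Must a Function Be Submodular? Exact Performance Bounds for the Greedy Algorithm under Localization by Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise violations of Ajayi, Lee and Schaefer record, separately for each cardinality, how badly a set function fails to have diminishing returns. We ask at which cardinalities they need to vanish. Suppose that a nonnegative, increasing function is submodular at an arbitrary prescribed set of cardinalities and uncontrolled at the others. We determine the exact worst-case ratio of the greedy algorithm for selecting $K$ elements, and we show that no algorithm with polynomially many queries does asymptotically better. The ratio depends only on the maximal window of consecutive cardinalities that reaches $K$. For example, it tends to $1-\frac12(1+\alpha^2)e^{-\alpha}$ for the window $[0,(1+\alpha)K]$ with $\alpha\le1$, and to $\frac12e^{1-1/\omega}$ for the window $[(1-\omega)K,K]$. A local search attains the same limits under every matroid constraint. We also derive a tight additive bound that ignores all violations above a chosen cardinality, and we illustrate the results on cooperative facility location.

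## 1 Introduction

The greedy algorithm attains a fraction $1-(1-1/K)^K$ of the optimum when it selects $K$ elements for a nonnegative, increasing, submodular objective (Nemhauser et al. 1978). No algorithm with polynomially many function evaluations improves on the limit $1-1/e$ (Nemhauser and Wolsey 1978).

Most extensions to non-submodular objectives measure *how much* submodularity fails. Examples include the submodularity ratio (Das and Kempe 2011), the distance to a submodular function (Horel and Singer 2016), and augmentability (Disser and Weckbecker 2020). The pairwise violations of Ajayi et al. (2019) also record *where* it fails, because they are indexed by the cardinalities of the sets involved. The bound of those authors sums violations on sets with up to $2K$ elements, although the algorithm never evaluates a set with more than $K$. A large violation at one of these cardinalities makes the bound vacuous.

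It is therefore natural to ask which cardinalities matter. An objective may fail to be submodular on small sets because an overhead must first be recovered. It may fail on large sets because cooperation between elements eventually outweighs their overlap.

In this paper, we answer the question for every set of cardinalities. Only one window matters, and the greedy algorithm makes the best possible use of it without knowing where it is. Any window that contains $[(1-\omega)K,K]$ for a fixed $\omega>0$ gives a constant ratio, even if the greedy set and the optimal set have no common subset or superset in the window. On the other hand, one exceptional cardinality on either side of $K$ removes all benefit from submodularity beyond it.

## 2 Greedy Algorithm Performance Guarantees

Let $\Omega$ have $n$ elements, and let $f:2^\Omega\to\mathbb R_+$ be increasing. We write $A+s$ and $A-s$ for adding and removing an element, $f(s\mid A)=f(A+s)-f(A)$, and $z^+=\max\{z,0\}$. The cardinality parameter is $K\ge2$, and $\hat S_K$ maximizes $f$ over sets with at most $K$ elements. The greedy set after $L$ iterations is $S_L$, with ties broken arbitrarily. Proofs not given in the text are in the appendix.

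### 2.1 Existing Metrics and Bounds

We use the positive part of the metric of Ajayi et al. (2019).

**Definition 1.** The *pairwise violation* $d(\ell,k)$ is the least nonnegative number such that
$$f(s\mid A\cup B)\le f(s\mid A)+d(\ell,k)$$
for all disjoint $A,B$ with $|A|=\ell$ and $|B|=k$, and all $s\notin A\cup B$. The *submodularity violation* is $\Delta(L,K)=\max_{0\le\ell\le L}\sum_{k=0}^{K-1}d(\ell,k)$.

**Proposition 1.** (Ajayi et al. 2019) $f(S_L)\ge\big[1-(1-1/K)^L\big]\big[f(\hat S_K)-\Delta(L,K)\big]$.

Their tightness examples have $\Delta(L,K)=0$.

Two special windows are implicit in earlier work. First, the classical proof uses only sets with at most $2K$ elements, which Krause et al. (2008) exploit for mutual information. Second, the greedy analyses for $k$-submodular functions transform the optimum into the greedy solution through feasible sets (Ward and Živný 2014, Ohsaka and Yoshida 2015, Iwata et al. 2016, Sakaue 2016). That argument gives the ratio $1/2$ when $f$ is submodular only on feasible sets. We do not claim these two guarantees as new, and we use both arguments.

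Liu et al. (2017) study functions defined only on feasible sets. They obtain the classical bounds when the function has an increasing submodular extension, which need not exist. Pedramfar and Aggarwal (2026) determine optimal ratios when the *queries* are confined to bases or to independent sets, with the assumptions on $f$ still holding globally. We confine the assumptions instead and allow all queries. To our knowledge, the optimal ratio for a general window has not been studied.

### 2.2 Proposed Bounds and the Role of the Window

**Definition 2.** The function $f$ is *submodular on the window* $[a,b]$ if $d(\ell,1)=0$ for $a\le\ell\le b-2$. Equivalently,
$$f(s\mid B)\le f(s\mid A)\quad\text{whenever }A\subseteq B,\ |A|\ge a,\ |B+s|\le b.\tag{1}$$

Unless stated otherwise, we assume that
$$0\le a<\min\{K,L\},\qquad \max\{K,L\}\le b\le n,\qquad b-a\ge2.\tag{2}$$

**Definition 3.** Let $W=b-a$ and $\kappa=\min\{K,W\}$. The *window ratio* is $\rho(K,L;a,b)=\sigma\tau$, where $\sigma=(1-1/W)^{K-\kappa}$ and
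$$\tau=\begin{cases}1-\left(1-\frac1\kappa\right)^{L-a},& b-L\ge\kappa,\\[4pt] 1-\frac12\left(1-\frac1\kappa\right)^{W-\kappa}\left(1+\frac{(b-L)(b-L-1)}{\kappa(\kappa-1)}\right),& b-L\le\kappa.\end{cases}$$

**Theorem 1.** If $f$ is nonnegative, increasing, and submodular on $[a,b]$, then
$$f(S_L)\ge\rho(K,L;a,b)\,f(\hat S_K).$$

The two factors come from two stages of the proof. The first $a$ greedy choices may be worthless, and their union with $\hat S_K$ may lie above the window. We move the optimum along the top of the window until it contains them, which costs the factor $\sigma$. Each later greedy element is added to this comparison set while there is room, and is exchanged into it once there is none. This stage gives $\tau$.

**Theorem 2.** If $n\ge K+L$, the bound in Theorem 1 is tight. It is attained by a function with $d(\ell,1)=0$ for every $\ell\notin\{a-1,b-1\}$.

**Theorem 3.** Let $\epsilon\in(0,1)$, $N=2K+\lceil K\ln(1/\epsilon)\rceil$, and $n\ge N$. Consider a randomized algorithm that evaluates at most $Q$ sets, of any sizes, and returns a set $S$ with $|S|\le L$. There is a nonnegative, increasing $f$, with $d(\ell,1)=0$ for every $\ell\notin\{a-1,b-1\}$, such that
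$$\Pr\left[f(S)>\frac{\rho(K,L;a,b)}{1-\epsilon}\,f(\hat S_K)\right]\le(Q+1)\,2^K\left(\frac Nn\right)^{\epsilon(K-a)}.$$

Suppose that $a/K$ is bounded away from $1$. Then $n\ge CK$, for a large enough constant $C$, makes the right-hand side at most $(Q+1)2^{-K}$. Improving on the greedy ratio by a fixed factor therefore takes exponentially many queries.

For $L=K$, these theorems cover every set of cardinalities.

**Corollary 1.** Let $n\ge2K$ and $T\subseteq\{0,\dots,n-2\}$. Let $\mathcal F_T$ consist of the nonnegative, increasing functions with $d(\ell,1)=0$ for all $\ell\in T$. Let $[a,b]$ be the largest window with $a<K\le b$ and $\{a,\dots,b-2\}\subseteq T$.

- If $b-a\ge2$, the worst-case ratio of $K$ greedy iterations on $\mathcal F_T$ is exactly $\rho(K,K;a,b)$, and Theorem 3 holds within $\mathcal F_T$.
- If $b-a=1$, the worst-case ratio is $0$.

*Proof.* Maximality gives $a-1,b-1\notin T$, so Theorems 1–3 prove the first case. In the second case, take the function that is $0$ on all sets with at most $K$ elements, except for one $K$-set of value $1$. Continue it to larger sets by (7) in the appendix. It lies in $\mathcal F_T$, and the greedy algorithm may miss the exceptional set. $\square$

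Let $K\to\infty$ with $a/K\to\beta<1$ and $b/K\to1+\alpha$, and put $\omega=1+\alpha-\beta$. Then
$$\rho(K,K;a,b)\to\begin{cases}\frac12e^{1-1/\omega}\left(1-\alpha^2/\omega^2\right),&0\le\alpha\le\beta,\\[2pt] 1-\frac12(1+\alpha^2)e^{\beta-\alpha},&\beta\le\alpha\le1,\\[2pt] 1-e^{\beta-1},&\alpha\ge1.\end{cases}\tag{3}$$

| | $b=K$ | $b=5K/4$ | $b=3K/2$ | $b\ge2K$ |
|---|---|---|---|---|
| $a=0$ | 0.500 | 0.586 | 0.621 | 0.632 |
| $a=K/4$ | 0.358 | 0.469 | 0.513 | 0.528 |
| $a=K/2$ | 0.184 | 0.318 | 0.375 | 0.393 |
| $a=3K/4$ | 0.025 | 0.138 | 0.199 | 0.221 |

Table 1: The optimal limiting ratio (3).

For $\beta=0$ and $\alpha\le 1$, the derivative of (3) in $\alpha$ is $\frac12(1-\alpha)^2e^{-\alpha}$. Submodularity just above the budget is thus valuable, while the entire range from $3K/2$ to $2K$ is worth about $0.011$.

### 2.3 Generalizing to Positive Violations and to Matroids

The argument also localizes Proposition 1. Define
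$$\Delta_b(L,K)=\max_{0\le\ell<L}\ \sum_{k=0}^{K-1}d\big(\min\{\ell,\,b-1-k\},\,k\big).$$
This quantity depends only on sets with at most $b$ elements.

**Theorem 4.** Let $f$ be nonnegative and increasing. For every $b$ with $\max\{K,L\}\le b\le n$,
$$f(S_L)\ge\rho(K,L;0,b)\,\big[f(\hat S_K)-\Delta_b(L,K)\big].$$
If $n\ge K+L$, equality is attained for every value of $\Delta_b(L,K)/f(\hat S_K)$ in $[0,1)$.

The choice $b=K+L$ recovers Proposition 1. A smaller $b$ gives up part of the multiplicative factor in order to discard the violations on larger sets.

We next replace the cardinality constraint by a matroid of rank $K$. Put $L=K$ and $r=b-K$. We assume that $r\le K$, since a larger $r$ does not improve (3). Define
$$\rho_{\mathcal M}=\sigma\left[1-\frac12\left(\frac\kappa{\kappa+1}\right)^{W-\kappa}\left(1+\frac{r(r+1)}{\kappa(\kappa+1)}\right)\right],$$
which also has the limit (3).

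Brualdi (1969) proved that any two bases can be labeled $S=\{s_1,\dots,s_K\}$ and $O=\{o_1,\dots,o_K\}$ so that every $S-s_i+o_i$ is a base. A matroid is *strongly base orderable* if the labeling can always be chosen so that any collection of these exchanges, made together, gives a base. Partition and transversal matroids are examples.

**Theorem 5.** Let $f$ be nonnegative and increasing, and let $\mathcal M$ be a matroid of rank $K$. Suppose that one of the following holds.

1. The function $f$ is submodular on $[a,b]$.
2. The matroid is strongly base orderable, and $f(s\mid B)\le f(s\mid A)$ whenever $A\subseteq B$, the set $A$ has rank at least $a$, and $B+s$ has at most $r$ elements outside some base.

Then a randomized algorithm returns, with probability at least $1-\epsilon$, a base of value at least $\rho_{\mathcal M}-\epsilon$ times the optimum. It runs in time polynomial in $n$ and $1/\epsilon$ and evaluates $f$ only on independent sets.

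By Theorem 3, the limiting ratio is optimal in both cases, already for uniform matroids. The second hypothesis asks less of $f$ than the first. For $a=0$ and $r=1$, it concerns the neighborhoods $\{A:|A\setminus S|\le1\}$ that Ajayi et al. (2019) use for localization, with $S$ ranging over the bases. The algorithm is a non-oblivious local search in the sense of Filmus and Ward (2014), with a potential adapted to the window.

## 3 Illustrative Example: Facility Location

Consider the cooperative facility location problem of Ajayi et al. (2019) with zero-one revenues. Facility $p$ serves a set $C_p$ of clients, $\lambda(C)$ is the total demand of the clients in $C$, and opening both $p$ and $q$ earns a bonus $\pi_{pq}\ge0$. The objective is
$$h(S)=\lambda\Big(\bigcup_{p\in S}C_p\Big)+\sum_{\{p,q\}\subseteq S}\pi_{pq}.$$
Shared clients offset a bonus until other facilities have taken those clients. This gives a window that can be certified by examining triples of facilities.

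**Proposition 2.** Suppose that every pair with $\pi_{pq}>0$ satisfies
$$\pi_{pq}+(b-2)\max_{i\ne p,q}\lambda(C_p\cap C_q\cap C_i)\le\lambda(C_p\cap C_q).$$
Then $h$ is submodular on $[0,b]$. If also $h(A)\ge\Gamma$ whenever $|A|=a$, then the profit $(h-\Gamma)^+$ after an overhead $\Gamma$ is submodular on $[a,b]$.

For a numerical instance, let $K=L=100$. There are $200$ local facilities, and each pair of them shares its own client of unit demand. One further facility, the hub, serves every client and has a bonus of $76$ with each local facility. The hub and a local facility share $199$ clients, and any third facility serves one of these. Proposition 2 therefore applies with $b=125$, and Theorem 1 gives a ratio above $0.587$.

The marginal value of the hub at a set of $y$ local facilities is $\binom{200-y}{2}+76y$. Hence $d(100,k)\ge k(k-47)/2$, and
$$\Delta(100,100)\ge\sum_{k=0}^{99}\frac{k(k-47)}2=47850>27424=h(\hat S_K).$$
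Proposition 1 is thus vacuous. The greedy algorithm happens to be optimal on this instance, so the comparison concerns what the two bounds certify in advance.

## 4 Conclusion

When $K$ elements are selected, the value of submodularity at a set of cardinalities is determined by the two ends of one window. The greedy algorithm extracts that value under a cardinality constraint, and local search extracts it asymptotically under any matroid constraint. Two questions remain open. We have not determined the optimal ratio when the greedy algorithm runs past the window that contains $K$. We also do not know whether the second case of Theorem 5 needs strong base orderability.

## Appendix

Empty sums are zero. Put
$$u_j=\min\{K,\,b-j\},\qquad t=b-\kappa=\max\{a,\,b-K\}.$$
Then $u_j=\kappa$ for $a\le j\le t$, and $u_j=b-j$ for $j\ge t$.

**Lemma 1.** Let $V\in\mathbb R$, $0\le g_a\le\dots\le g_L$, and $c_j=g_{j+1}-g_j$. Suppose that
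$$V\le g_j+u_jc_j+\sum_{i=t}^{j-1}c_i\qquad(a\le j<L).\tag{4}$$
Then $g_L\ge\tau V$. If $g_a=0$ and (4) always holds with equality, then $g_L=\tau V$.

*Proof.* For $j<t$, (4) gives $V-g_{j+1}\le(1-1/\kappa)(V-g_j)$. This settles the case $L\le t$. For $L>t$, it gives
$$V-g_t\le(1-1/\kappa)^{W-\kappa}V.$$

For $j\ge t$, let $D_j=V+g_t-2g_j$. Then (4) reads $D_j\le(b-j)c_j$, so
$$D_{j+1}=D_j-2c_j\le\frac{b-j-2}{b-j}\,D_j.$$
The factors are nonnegative for $j\le b-2$. For $L\le b-1$, their product gives
$$D_L\le\theta D_t,\qquad\theta=\frac{(b-L)(b-L-1)}{\kappa(\kappa-1)}.$$
The same inequality holds for $L=b$, because $D_b\le D_{b-1}\le0$. Therefore
$$V-g_L=\tfrac12(D_t+D_L)\le\tfrac12(1+\theta)(V-g_t)\le(1-\tau)V.$$

In the equality case every step is an equality. For $L=b$, this uses $c_{b-1}=D_{b-1}=0$. $\square$

**Lemma 2.** Under the hypotheses of Theorem 1, every $A$ with $|A|=a$ has a superset $X$ with $|X\setminus A|\le\kappa$ and $f(X)\ge\sigma f(\hat S_K)$.

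*Proof.* If $|\hat S_K\setminus A|\le W$, take $X=A\cup\hat S_K$.

Otherwise $\kappa=W$ and $|A\cup\hat S_K|>b$. Start with a set $X$ of size $b$ such that $\hat S_K\subseteq X\subseteq A\cup\hat S_K$. While $A\not\subseteq X$, we have $|X\setminus A|>W$, so we can choose $E\subseteq X\setminus A$ with $|E|=W$. Since $|X\setminus E|=a$, telescoping and (1) give
$$\sum_{e\in E}f(e\mid X-e)\le f(X)-f(X\setminus E)\le f(X).\tag{5}$$
Remove the element of $E$ with the smallest term, and add an element of $A\setminus X$. The new set has size $b$ and retains at least a fraction $1-1/W$ of the value.

Each step lowers $|X\setminus A|$ by one. This number starts at no more than $K$ and ends at $W$, so there are at most $K-W$ steps. $\square$

**Proof of Theorem 1.** Let $g_j=f(S_j)$ and $c_j=g_{j+1}-g_j$. Obtain $X_a$ from Lemma 2 with $A=S_a$, and let $V=f(X_a)$. For $a\le j<L$, we construct sets $X_j\supseteq S_j$ with
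$$|X_j\setminus S_j|\le u_j,\qquad f(X_j)\ge V-\sum_{i=t}^{j-1}c_i.$$

Let $S_{j+1}=S_j+s$. If $|X_j\setminus S_{j+1}|\le u_{j+1}$, put $X_{j+1}=X_j+s$, which loses no value. Otherwise $u_{j+1}<u_j$, so $j\ge t$ and
$$|X_j\setminus S_{j+1}|=|X_j\setminus S_j|=b-j.$$
Choose $o\in X_j\setminus S_{j+1}$ and put $X_{j+1}=X_j-o+s$. By monotonicity, (1), and the greedy choice, the loss is at most
$$f(o\mid X_j-o)\le f(o\mid S_j)\le c_j.$$

Now add the elements of $X_j\setminus S_j$ to $S_j$ one at a time. Since $|X_j|\le b$, (1) and the greedy choice give $f(X_j)\le g_j+u_jc_j$. Thus (4) holds, and Lemma 1 gives $f(S_L)\ge\tau V\ge\sigma\tau f(\hat S_K)$. $\square$

**Proof of Theorem 2.** As in Nemhauser and Wolsey (1978), the value of a set will depend on its numbers of elements inside and outside a fixed $K$-set.

*A function of two integers.* For $0\le y\le b$, let $v_y=u_y-(a-y)^+$. Thus $v_y=\min\{K-a+y,W\}$ for $y\le a$, and $v_y=u_y$ for $y\ge a$. Consecutive terms differ by at most one, $v_y\ge1$ for $y<b$, and $v_{b-1}=1$. Define
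$$c_0=\frac1{K-a},\qquad e_y=\frac{c_y}{v_{y+1}},\qquad c_{y+1}=c_y-e_y\qquad(0\le y\le b-2).$$
Then $c_{b-1}=0$, and we put $e_{b-1}=c_b=0$. The sequence $c_y$ is nonnegative and nonincreasing. So is $e_y$, because for $y\le b-3$,
$$e_{y+1}=e_y\,\frac{v_{y+1}-1}{v_{y+2}}\le e_y.$$

Let $g_y=\sum_{j=a}^{y-1}c_j$. For $0\le x\le K$, $y\ge0$, and $x+y\le b$, define
$$F(x,y)=g_y+\big(x-(a-y)^+\big)^+c_y.$$
Then $F(K,0)=1$, and $F(x,y)=0$ if $x+y\le a$. For $a\le x+y<b$, substitution and the identity $c_y=v_{y+1}e_y$ give
$$\begin{aligned}F(x+1,y)-F(x,y)&=c_y\qquad(x<K),\\ F(x,y+1)-F(x,y)&=c_y-\big(x-(a-y-1)^+\big)e_y=(u_{y+1}-x)\,e_y.\end{aligned}\tag{6}$$
Both differences are nonnegative and nonincreasing in $x$ and in $y$. They are equal when $x=0$.

*Its values.* For $y<b$, let $H_y=F(u_y,y)=g_y+v_yc_y$, so that $H_0=1$. For $y\le b-2$ we have $v_{y+1}c_{y+1}=(v_{y+1}-1)c_y$, which gives three cases.

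- If $y<a$ and $y<b-K$, then $v_{y+1}=v_y+1$ and $H_{y+1}=H_y$.
- If $b-K\le y<a$, then $v_{y+1}=v_y=W$ and $H_{y+1}=(1-1/W)H_y$. There are $K-\kappa$ such indices.
- If $y\ge a$, then $H_{y+1}=H_y-(u_y-u_{y+1})c_y$.

Hence $H_j=\sigma-\sum_{i=t}^{j-1}c_i$ for $a\le j<b$. This is (4) with equality and $V=\sigma$, so Lemma 1 gives $g_L=\rho(K,L;a,b)$. Also $F\le1$, because $F(x,y)\le H_y\le1$ for $y<b$ and $g_b=g_{b-1}$.

*The set function.* Fix a $K$-set $O$ and an integer $m\ge0$. Let
$$p(S)=\Big((|S\cap O|-m)^+,\ \ |S\setminus O|+\min\{|S\cap O|,m\}\Big).$$
Both coordinates are nondecreasing in $S$, and their sum is $|S|$. Define $f_{O,m}(S)=F(p(S))$ for $|S|\le b$, and
$$f_{O,m}(S)=\sum_{i=b}^{|S|-1}(n-i)\qquad\text{for }|S|>b.\tag{7}$$

Let $a\le|S|<b$. The marginal value of an element outside $O$ is the second difference in (6) at $p(S)$. The marginal value of an element of $O$ is the first difference at $p(S)$. The latter remains true when $|S\cap O|<m$, because the first coordinate is then $0$ and the two differences agree. Thus $f_{O,m}$ is increasing and submodular on $[a,b]$.

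The function vanishes on sets with at most $a$ elements, so $d(\ell,1)=0$ for $\ell\le a-2$. Its marginal values lie in $[n-b-1,\,n-b]$ at sets of size $b$, and they equal $n-\ell$ at sets of size $\ell>b$. Hence it is increasing everywhere, and $d(\ell,1)=0$ for $\ell\ge b$. This last step uses only that the values at size $b$ lie in $[0,1]$.

Finally, take $m=0$. At any set disjoint from $O$, all remaining elements have the same marginal value. The greedy algorithm may therefore choose $L$ elements outside $O$. It obtains $g_L=\rho(K,L;a,b)$, while the optimum is $1$. $\square$

**Proof of Theorem 3.** We use the hiding argument of Nemhauser and Wolsey (1978). Let $m=\lfloor\epsilon(K-a)\rfloor$. For $|S|\le b$, define
$$f_O(S)=\min\{f_{O,m}(S),\,1-\epsilon\},\qquad \bar f(S)=\min\{g_{|S|},\,1-\epsilon\},$$
and continue both functions by (7). For $|A|<b$,
$$f_O(s\mid A)=\min\big\{f_{O,m}(s\mid A),\ (1-\epsilon-f_{O,m}(A))^+\big\}.$$
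Hence $f_O$ is increasing and has $d(\ell,1)=0$ for $\ell\notin\{a-1,b-1\}$. Its optimum is $1-\epsilon$, because
$$f_{O,m}(O)=F(K-m,m)\ge F(K-m,0)=1-\frac m{K-a}\ge1-\epsilon.$$

We have $f_O(S)=\bar f(S)$ if $|S\cap O|\le m$ or $|S|>b$. The two also agree if $N<|S|\le b$. To see this, put $M=\lceil K\ln(1/\epsilon)\rceil$. In this case $b-(a+M)\ge K$, so $\kappa=K$ and
$$g_{a+M}=\rho(K,a+M;a,b)=1-(1-1/K)^M\ge1-\epsilon.$$
The second coordinate of $p(S)$ is at least $|S|-K\ge a+M$, so both functions equal $1-\epsilon$.

Now choose $O$ uniformly at random. A fixed set $S$ can have $f_O(S)\ne\bar f(S)$ only if $|S|\le N$ and $|S\cap O|\ge m+1$. This has probability at most
$$\binom K{m+1}\left(\frac Nn\right)^{m+1}\le2^K\left(\frac Nn\right)^{\epsilon(K-a)}.$$
Fix the random choices of the algorithm and run it on $\bar f$. Its queries and its output form a list of at most $Q+1$ sets that does not depend on $O$. If $f_O$ and $\bar f$ agree on this list, the run on $f_O$ is identical, and its output has value at most $g_L=\rho(K,L;a,b)$. A union bound, followed by averaging over the random choices, shows that some $O$ satisfies the stated inequality. $\square$

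**Proof of Theorem 4.** Repeat the proof of Theorem 1 with $a=0$ and $X_0=\hat S_K$, using Definition 1 in place of (1).

A removal at iteration $i\ge t$ now costs at most $c_i+d(i,b-1-i)$. The final telescoping gives
$$f(X_j)\le g_j+u_jc_j+\sum_{k=0}^{u_j-1}d(j,k).$$
The indices $i=t,\dots,j-1$ correspond to $k=b-1-i=K-1,\dots,u_j$. The additional terms therefore total at most
$$\sum_{k=0}^{K-1}d(\min\{j,b-1-k\},k)\le\Delta_b(L,K).$$
Lemma 1 with $V=f(\hat S_K)-\Delta_b(L,K)$ proves the bound.

For tightness, let $\zeta\ge0$ and $f(S)=f_{O,0}(S)+\zeta(|S\cap O|-1)^+$. The marginal values of the added term lie in $\{0,\zeta\}$, and $d(\ell,0)=0$. Hence $\Delta_b(L,K)\le(K-1)\zeta$. Also $f(O)=1+(K-1)\zeta$, while the greedy algorithm may still avoid $O$ and obtain $\rho(K,L;0,b)>0$. The bound just proved then forces
$$\Delta_b(L,K)=(K-1)\zeta,\qquad f(\hat S_K)=1+(K-1)\zeta,$$
so it holds with equality. Varying $\zeta$ gives every ratio in $[0,1)$. $\square$

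**Proof of Theorem 5.** Let $O$ be an optimal base. Here $t=\max\{a,r\}\le K$.

*The potential.* Put $w_K=1$ and
$$w_j=\frac12\left(1+\frac{r(r+1)}{(b-j)(b-j+1)}\right)\quad(t\le j<K),\qquad w_j=\frac{\kappa}{\kappa+1}\,w_{j+1}\quad(a\le j<t).$$
Then $0\le w_a\le\dots\le w_K$ and $\rho_{\mathcal M}=\sigma(1-w_a)$. With $\mu_j=w_{j+1}-w_j$, we have
$$u_j\mu_j+\mathbf 1[j\ge t]\,(1-w_{j+1})=w_j\qquad(a\le j<K).\tag{8}$$
For $j<t$, this is the definition of $w_j$. For $j\ge t$, it is the identity $(b-j-1)(2w_{j+1}-1)=(b-j+1)(2w_j-1)$.

For a base $S$, let $g_j(S)$ be the average of $f$ over the $j$-subsets of $S$, and define
$$\Phi(S)=\sum_{j=a}^{K-1}\frac{w_j}{j+1}\,g_{j+1}(S).$$
Label $S$ and $O$ by Brualdi's theorem in the first case of the theorem, and by strong base orderability in the second. We will show that
$$\rho_{\mathcal M}f(O)\le f(S)+\sum_{i=1}^K\big[\Phi(S-s_i+o_i)-\Phi(S)\big].\tag{9}$$

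*Admissible sets.* If $o_i\in S$, then $o_i=s_i$, because $S-s_i+o_i$ has $K$ elements. The pairs $\{s_i,o_i\}$ are therefore disjoint. Treat $s_1,\dots,s_K,o_1,\dots,o_K$ as $2K$ distinct symbols, and evaluate $f$ on the underlying elements.

Call a set of symbols *admissible* if it meets at least $a$ pairs and contains both symbols of at most $r$ pairs. Its underlying set has size in $[a,b]$. In the second case, any choice of one symbol from each pair is a base, so the underlying set has rank at least $a$ and at most $r$ elements outside some base.

In both cases, $f(e\mid B)\le f(e\mid A)$ whenever $A\subseteq B$ and both $A$ and $B+e$ are admissible. If $e$ duplicates an element of $B$, the left side is $0$ and the inequality follows from monotonicity.

*Comparison sets.* Renumber the pairs uniformly at random, and let $R_j=\{s_1,\dots,s_j\}$. Write
$$g_j=g_j(S)=\mathbb Ef(R_j),\qquad c_j=g_{j+1}-g_j,\qquad\eta_j=\mathbb Ef(o_{j+1}\mid R_j).$$
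Independently of the numbering, define index sets $Z_j\subseteq\{1,\dots,j\}$ of size $\min\{j,r\}$ as follows.

- For $j\le r$, let $Z_j=\{1,\dots,j\}$.
- For $r\le j<a$, let $Z_{j+1}=Z_j$ with probability $(K-a)/W$. For each $i\in Z_j$, obtain $Z_{j+1}$ by replacing $i$ with $j+1$ with probability $1/W$.
- For $j\ge t$, let $Z_{j+1}=Z_j$.

The probabilities sum to one because $W=(K-a)+r$. The sets
$$X_j=R_j\cup\{o_{j+1},\dots,o_K\}\cup\{o_i:i\in Z_j\}$$
are admissible, and $X_0=O$. The set $X_{j+1}$ arises from $X_j$ by removing at most one symbol and adding $s_{j+1}$. Nothing is removed when $j<r$.

For $r\le j<a$, let
$$E=\{o_i:i\in Z_j\}\cup\{o_{j+1},\dots,o_{j+K-a}\}.$$
The set $X_j\setminus E$ meets exactly $a$ pairs, so (5) holds for $X_j$ and $E$. Permuting the labels above $j$ leaves $X_j$ unchanged. The terms of (5) for $o_{j+1},\dots,o_{j+K-a}$ therefore have equal expectations. It follows that the expected loss from the removal is $1/W$ times the expected left side of (5), and so
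$$\mathbb Ef(X_{j+1})\ge(1-1/W)\,\mathbb Ef(X_j).$$
There are $(a-r)^+=K-\kappa$ such steps.

For $j\ge t$, the symbol $o_{j+1}$ is removed, at an expected loss of at most $\eta_j$. Consequently, for $a\le j<K$,
$$\mathbb Ef(X_{j+1})\ge\sigma f(O)-\sum_{i=t}^{j}\eta_i.$$

For an upper bound, add the $u_{j+1}$ symbols of $X_{j+1}\setminus R_{j+1}$ to $R_{j+1}$ one at a time. The gain from $o_i$ is at most $f(o_i\mid R_j)$ if $i>j$, and at most $f(o_i\mid R_{j+1}-s_i)$ if $i\le j$. Conditional on $Z_{j+1}$, each of these quantities has expectation $\eta_j$. Thus $\mathbb Ef(X_{j+1})\le g_{j+1}+u_{j+1}\eta_j$. Since $u_j-u_{j+1}=\mathbf 1[j\ge t]$, we obtain
$$\sigma f(O)\le g_{j+1}+u_j\eta_j+\sum_{i=t}^{j-1}\eta_i\qquad(a\le j<K).\tag{10}$$

*Proof of (9).* Multiply (10) by $\mu_j$ and sum over $a\le j<K$. By (8),
$$\rho_{\mathcal M}f(O)\le\sum_j\mu_jg_{j+1}+\sum_jw_j\eta_j.$$
Telescoping gives $\sum_j(\mu_jg_{j+1}+w_jc_j)=g_K-w_ag_a\le f(S)$. Hence
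$$\rho_{\mathcal M}f(O)\le f(S)+\sum_jw_j(\eta_j-c_j).$$
A random $(j+1)$-subset of $S$ contains a given element with probability $(j+1)/K$, so
$$\sum_{i=1}^K\big[g_{j+1}(S-s_i+o_i)-g_{j+1}(S)\big]=(j+1)(\eta_j-c_j).$$
This proves (9).

*The algorithm.* Start from any base and perform $\lceil2K^2/\epsilon\rceil$ rounds. In each round, estimate $\Phi$ at the current base and at every base one exchange away, and move to the base with the largest estimate. Return the visited base with the largest value of $f$.

For a random ordering of a base, the quantity $\sum_j\frac{w_j}{j+1}f(R_{j+1})$ is an unbiased estimate of $\Phi$. It lies in $[0,Kf(O)]$ and uses only independent sets. By Hoeffding's inequality and a union bound, $O(K^4\epsilon^{-2}\log(n/\epsilon))$ samples per estimate make all errors at most $\epsilon f(O)/(4K)$, with probability at least $1-\epsilon$.

On this event, suppose that every visited base has value below $(\rho_{\mathcal M}-\epsilon)f(O)$. By (9), each round has an exchange that raises $\Phi$ by more than $\epsilon f(O)/K$. The chosen move then raises $\Phi$ by more than $\epsilon f(O)/(2K)$. The total increase exceeds $Kf(O)$, which contradicts $0\le\Phi\le Kf(O)$. $\square$

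**Proof of Proposition 2.** For distinct $p,q\notin A$,
$$h(p\mid A+q)-h(p\mid A)=\pi_{pq}-\lambda\Big((C_p\cap C_q)\setminus\bigcup_{i\in A}C_i\Big).$$
This is nonpositive if $\pi_{pq}=0$. If $\pi_{pq}>0$ and $|A|\le b-2$, it is nonpositive by the hypothesis and a union bound. Finally, $(h-\Gamma)^+$ equals $h-\Gamma$ on all sets with at least $a$ elements, so it has the same marginal values as $h$ there. $\square$
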